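\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\setlist[enumerate,1]{label=\textbf{\textit{(\roman*)}},topsep=0.2em,itemsep=0.2em}

\newtheorem{Def}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{exa}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Lfull}{\mathcal{L}_{\mathit{PAKC}}}
\newcommand{\Lkc}{\mathcal{L}_{\mathit{KC}}}
\newcommand{\Lcod}{\mathcal{L}_{\mathit{COD}}}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\ann}[1]{\langle #1\,!\rangle}
\newcommand{\hK}{\widehat{K}}
\newcommand{\dep}[2]{{=}(#1;#2)}
\newcommand{\cf}{\mathrel{\Box\!\!\to}}

\begin{document}

\title{\Large\bf Splitting Teams and Removing Announcements:\\
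Tight Bounds for an Epistemic Causal Language}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barbero, Schulz, Smets, Vel\'azquez-Quesada and Xie translate the logic of causal teams into a causal language with knowledge and public announcements, and show that the announcements can be removed. We determine what these two steps must cost. Over a finite signature with $N$ settings of the exogenous variables, a compositional clause for the team disjunction needs exactly $2^{N+1}-2$ copies of its arguments if it never announces them, $\Theta(2^N/\sqrt N)$ copies if it may, and $\Theta(2^N/N^{3/2})$ copies if it may also use arbitrary auxiliary translations. Removing the announcements from a formula with $n$ knowledge operators takes exactly $2^n-1$ such operators in the worst case, given enough variables. The same holds in single-agent S5; over S5, exponential succinctness of announcements was known for four or more agents. For translations that are not compositional we prove a conditional lower bound.
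\end{abstract}

\section{Introduction}\label{sec:intro}

An agent who knows the laws of a causal system may still be ignorant of its state. Causal team semantics \cite{BS,BY} describes this situation by a set of valuations that obey the same structural equations, and evaluates formulas on the set as a whole. Barbero, Schulz, Smets, Vel\'azquez-Quesada and Xie \cite{BSSVX} read the set as an epistemic state. They add knowledge and public announcements \cite{Plaza} to the language of interventions \cite{Halpern,Pearl}, and give two translations. The first takes causal team formulas into their language. The second removes announcements.

These translations compare what the languages can say, but leave open how long it takes to say it. Both can produce very large formulas from short ones.

\begin{exa}\label{ex}
A greenhouse is controlled by $m$ hidden switches. The gardener knows the wiring, but has only partial information about the switches. Consider two claims. First: the settings she considers possible can be sorted into two groups, so that in one group the humidity determines whether the pump runs, and in the other the temperature does. Second: she can be told truthfully, of each of the first $m-1$ switches in turn, ``it is on, or you know that it is off'', and the last switch is on.
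\end{exa}

The first claim is a team disjunction of two dependence atoms. The translation in \cite{BSSVX} lists all possible splits, and so has length at least $2^{2^m}$. The second claim is a short formula with announcements, which the reduction axioms expand exponentially. We ask how much of this growth comes from the chosen translations, and how much is forced.

\smallskip

For the team disjunction we find the optimal number of copies of the two arguments in three classes of compositional translations (Theorem~\ref{thm:split}). Within its own class, the clause of \cite{BSSVX} is optimal once endogenous variables and two vacuous conjuncts are left out. It can be beaten by announcing the arguments themselves, and beaten again by using auxiliary translations. Still, every compositional translation remains doubly exponential in the number of binary exogenous variables.

For announcements we find the exact worst case (Theorem~\ref{thm:ann}): the second claim of Example~\ref{ex} uses $m-1$ knowledge operators, and needs $2^{m-1}-1$ of them without announcements. This also answers a question outside causal reasoning. Lutz \cite{Lutz} asked whether announcements give exponential succinctness over S5 models, and French, van der Hoek, Iliev and Kooi \cite{FHIK} proved that they do with four or more agents. Our bound holds with one agent. An exponential gap remains when we look only at properties definable by causal team formulas (Theorem~\ref{thm:team}).

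\medskip

\noindent\textbf{Outline}. Section~\ref{sec:setting} recalls the models and the languages, and Section~\ref{sec:known} describes the known translations and the costs we measure. Section~\ref{sec:split} treats the team disjunction and Section~\ref{sec:ann} the removal of announcements. Section~\ref{sec:disc} discusses related work and non-compositional translations.

\section{Epistemic causal models and causal teams}\label{sec:setting}

A \emph{signature} consists of a finite non-empty set $\mathcal U$ of exogenous variables, a finite set $\mathcal V$ of endogenous variables, and a finite non-empty range for each variable. A \emph{context} assigns values to the exogenous variables. Throughout, $\Omega$ is the set of contexts and $N=|\Omega|$.

A set of \emph{structural functions} $\F$ gives each $V\in\mathcal V$ a function $f_V$ from the values of all other variables to the range of $V$. As in \cite{BSSVX}, $\F$ is always \emph{recursive}: the relation ``$f_V$ depends on the argument $X$'' has no cycles. Hence each context $u$ extends to exactly one valuation $\F(u)$ that satisfies all the equations. We can therefore describe an epistemic state by its contexts.

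\begin{Def}[Model and intervention]
A \emph{model} is a pair $(\F,T)$ with $T\subseteq\Omega$. An \emph{assignment} $e$ gives values to some, possibly none, of the variables. The set $\F_e$ is $\F$ with the function of each endogenous variable in $e$ replaced by the assigned constant. The context $u_e$ is $u$ with each exogenous variable in $e$ set to its assigned value. Finally, $T_e=\{u_e\mid u\in T\}$.
\end{Def}

Models are the causal teams of \cite{BY}, and those with $T\ne\emptyset$ are the epistemic causal models of \cite{BSSVX}. It is convenient to give the epistemic semantics through the set of contexts at which a formula holds.

\begin{Def}[The language $\Lfull$]\label{def:sem}
Formulas are given by
\[ \chi::= Z{=}z\mid\neg\chi\mid\chi\wedge\chi\mid K\chi\mid[\chi!]\chi\mid[e]\chi. \]
The \emph{extension} of a formula in $(\F,T)$ is the subset of $T$ defined by
\begin{align*}
\ext{Z{=}z}_{\F,T}&=\{u\in T\mid \F(u)(Z)=z\},\\
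\ext{\neg\chi}_{\F,T}&=T\setminus\ext{\chi}_{\F,T},\\
\ext{\chi\wedge\eta}_{\F,T}&=\ext{\chi}_{\F,T}\cap\ext{\eta}_{\F,T},\\
\ext{K\chi}_{\F,T}&=T\text{ if }\ext{\chi}_{\F,T}=T,\text{ and }\emptyset\text{ otherwise},\\
\ext{[\eta!]\chi}_{\F,T}&=(T\setminus S)\cup\ext{\chi}_{\F,S},\quad\text{where }S=\ext{\eta}_{\F,T},\\
\ext{[e]\chi}_{\F,T}&=\{u\in T\mid u_e\in\ext{\chi}_{\F_e,T_e}\}.
\end{align*}
The fragment $\Lkc$ is built from the atoms $[e]Z{=}z$ by $\neg$, $\wedge$ and $K$.
\end{Def}

Nested interventions are excluded in \cite{BSSVX}. Our lower bounds allow them, and our constructions do not introduce them. Two formulas are \emph{equivalent} if they have the same extension in every model. The other Boolean connectives are the usual abbreviations. We write $\hK\chi$ for $\neg K\neg\chi$ and $\ann{\eta}\chi$ for $\neg[\eta!]\neg\chi$, so that
\[ \ext{\ann{\eta}\chi}_{\F,T}=\ext{\chi}_{\F,S}\qquad\text{for }S=\ext{\eta}_{\F,T}. \]
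For $S\subseteq\Omega$, let $\theta_S$ be the Boolean formula saying that the context lies in $S$. In measuring length, each $Z{=}z$ counts as one symbol.

\begin{Def}[The language $\Lcod$]
Formulas are given by
\[ \phi::= Z{=}z\mid Z{\ne}z\mid\dep{\vec X}{Y}\mid\phi\wedge\phi\mid\phi\otimes\phi\mid\alpha\supset\phi\mid e\cf\phi, \]
where $\vec X$ may be empty and $\alpha$ contains no dependence atom $\dep{\vec X}{Y}$. The model $(\F,T)$ satisfies
\begin{itemize}[itemsep=0pt]
\item $Z{=}z$ or $Z{\ne}z$ iff every valuation $\F(u)$ with $u\in T$ does;
\item $\dep{\vec X}{Y}$ iff any two of these valuations that agree on $\vec X$ agree on $Y$;
\item $\phi\wedge\psi$ iff it satisfies both;
\item $\phi\otimes\psi$ iff $T=S\cup S'$ with $(\F,S)\models\phi$ and $(\F,S')\models\psi$;
\item $\alpha\supset\phi$ iff $(\F,\{u\in T\mid(\F,\{u\})\models\alpha\})\models\phi$;
\item $e\cf\phi$ iff $(\F_e,T_e)\models\phi$.
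\end{itemize}
\end{Def}

We write $\otimes$ for the team disjunction to keep it apart from the classical $\vee$. When $\F$ is clear, we say that a set $T$ satisfies $\phi$. The empty set satisfies every formula, and satisfaction passes to subsets \cite{BS}. In particular, one may take $S'=T\setminus S$ in the condition for $\otimes$.

\begin{Def}
A formula $\xi\in\Lfull$ \emph{expresses} $\phi\in\Lcod$ if, in every model, $(\F,T)\models\phi$ iff $\ext{\xi}_{\F,T}=T$. It does so \emph{locally} if moreover $\ext{\xi}_{\F,T}$ is always $T$ or $\emptyset$.
\end{Def}

These are the two senses of translation in \cite[Propositions 1 and 2]{BSSVX}. If $\xi$ expresses $\phi$, then $K\xi$ expresses it locally.

We need two standard definability facts; the second follows \cite{YV}. A \emph{down-set} is a non-empty family of subsets of $\Omega$ that is closed under taking subsets.

\begin{Lemma}\label{lem:def}
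\begin{enumerate}
\item Let $g$ assign a subset $g(\F,T)\subseteq T$ to every model. Some formula of $\Lkc$ has extension $g(\F,T)$ in every model. If $g$ does not depend on $\F$, the formula needs no interventions.
\item For every down-set $\PP$ there is $\phi_\PP\in\Lcod$ such that $(\F,T)\models\phi_\PP$ iff $T\in\PP$. It is locally expressed by $\xi_\PP=\bigvee_{S\in\PP}K\theta_S$.
\end{enumerate}
\end{Lemma}
\begin{proof}
\textit{(i)} If $e$ assigns a value to every variable except $V\in\mathcal V$, then $[e]V{=}v$ says that $f_V(e)=v$. So a conjunction $\delta_\F$ of such atoms says that the structural functions are $\F$. The formula $\tau_T=K\theta_T\wedge\bigwedge_{u\in T}\hK\theta_{\{u\}}$ says that the set of contexts is $T$. Take $\bigvee_{\F,T}(\delta_\F\wedge\tau_T\wedge\theta_{g(\F,T)})$, leaving out $\delta_\F$ if $g$ does not depend on $\F$.

\textit{(ii)} Let $\bot$ be $Z{=}z\wedge Z{\ne}z$, and read an empty $\otimes$ as $\bot$. The $\otimes$ of the descriptions of the contexts in $S$ is a formula $\rho_S$ saying $T\subseteq S$. The $\otimes$ of $k$ copies of $\bigwedge_{U\in\mathcal U}\dep{}{U}$ is a formula $\mu_k$ saying $|T|\le k$. For non-empty $S$, the formula $\rho_{\Omega\setminus S}\otimes\mu_{|S|-1}$ says $S\not\subseteq T$. Let $\phi_\PP$ be the conjunction of $\rho_\Omega$ and these formulas for all $S\notin\PP$. The claim about $\xi_\PP$ is immediate.
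\end{proof}

\section{Limitations of the known translations}\label{sec:known}

In \cite{BSSVX}, the translation of $\phi\otimes\psi$ is obtained by putting the translations of $\phi$ and $\psi$ for $p$ and $q$ in
\begin{equation}\label{eq:old}
\bigvee_S K\big([\theta_S!]p\wedge[\neg\theta_S!]q\big).
\end{equation}
There $S$ ranges over all sets of valuations of all the variables, and $\theta_S$ describes $S$. With $A$ the set of valuations, each level of $\otimes$ thus makes $2^{|A|+1}$ copies of its arguments. To ask whether fewer copies suffice, we must say which formulas may replace \eqref{eq:old}.

\begin{Def}[Clause]
A \emph{clause} is a formula $C(p,q)$ of $\Lfull$, with two extra atoms $p,q$ called \emph{placeholders}, such that $C(\xi,\zeta)$ expresses $\phi\otimes\psi$ whenever $\xi$ and $\zeta$ locally express $\phi$ and $\psi$. It is \emph{oblivious} if no placeholder occurs inside an announced formula. Its \emph{weight} is the number of occurrences of placeholders.
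\end{Def}

The clause may depend on the signature in any way. Asking for local inputs costs nothing, since $KC(Kp,Kq)$ has the same weight, accepts any inputs that express $\phi$ and $\psi$, and has a local output. The formula \eqref{eq:old} is an oblivious clause.

A translation might pass more information upwards than a truth value. It might also use several translation functions at once, as \cite{BSSVX} does for the antecedent of $\supset$. The next notion covers both possibilities.

\begin{Def}[Generalised clause]
A \emph{generalised clause} consists of a formula $C(p_1,\dots,p_k,q_1,\dots,q_l)$ and arbitrary maps $s_1,\dots,s_k,t_1,\dots,t_l\colon\Lcod\to\Lfull$ such that
\[ C\big(s_1(\phi),\dots,s_k(\phi),t_1(\psi),\dots,t_l(\psi)\big) \]
expresses $\phi\otimes\psi$ for all $\phi,\psi$. Its weight is again the number of occurrences of placeholders.
\end{Def}

We call a translation \emph{compositional} if it treats $\otimes$ by a generalised clause. Weight is then a lower bound on the length of the translation of every formula $\phi\otimes\psi$. Our upper bounds for clauses concern weight only.

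The second translation \cite[Theorem 3]{BSSVX} takes $\Lfull$ into $\Lkc$ by reduction axioms. Here we will not restrict the method at all. Our measure is the number $\kappa(\chi)$ of occurrences of $K$ in $\chi$.

\section{The cost of splitting}\label{sec:split}

Write $w(n)=\binom{n}{\lfloor n/2\rfloor}$, and recall that $w(n)\sim2^n\sqrt{2/(\pi n)}$.

\begin{Theorem}\label{thm:split}
Take any signature with $N\ge2$ contexts.
\begin{enumerate}
\item The least weight of an oblivious clause is $2^{N+1}-2$.
\item The least weight of a clause lies between $w(N+1)$ and $(2\sqrt2+o(1))\,w(N+1)$. Hence it is $\Theta(2^N/\sqrt N)$.
\item The least weight of a generalised clause is at least $w(N)/N$, and it is $\Theta(2^N/N^{3/2})$.
\end{enumerate}
The implied constants and the $o(1)$ term depend on nothing but $N$.
\end{Theorem}

With $m$ binary exogenous variables, every compositional translation therefore has length at least $2^{2^m-O(m)}$ on every team disjunction. The number of endogenous variables plays no role.

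The lower bounds rest on the determinism of announcements and interventions: each copy of an argument is consulted in only one model.

\begin{Lemma}\label{lem:query}
Let $C$ have $k$ occurrences of placeholders, numbered from left to right, and let $M$ be a model. After any substitution for the placeholders, computing the extension in $M$ by Definition~\ref{def:sem} evaluates the $i$-th occurrence in a single model $M_i$. Call the extension found there the \emph{answer} $a_i$. Given $C$ and $M$,
\begin{enumerate}
\item $M_i$ is determined by $a_1,\dots,a_{i-1}$, and the final extension by $a_1,\dots,a_k$;
\item if no placeholder occurs inside an announced formula, $M_i$ does not depend on the substitution.
\end{enumerate}
\end{Lemma}
\begin{proof}
By induction on $C$. Each equation of Definition~\ref{def:sem} calls each immediate subformula once. The model of a call depends on another result only in $[\eta!]\chi$. There the model for $\chi$ is determined by the extension of $\eta$, which stands to its left.
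\end{proof}

So if a second substitution has answer $a_i$ in $M_i$ for every $i$, it gives the same extension in $M$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:split}]
Fix any $\F$ and evaluate in $M=(\F,\Omega)$. Say that down-sets $\PP,\QQ$ \emph{cover} if $\Omega=S\cup S'$ with $S\in\PP$ and $S'\in\QQ$. This means that $M\models\phi_\PP\otimes\phi_\QQ$.

\smallskip
\textit{(i)} Take a non-empty $S\subseteq\Omega$. Let $\PP$ be the power set of $S$, let $\PP'=\PP\setminus\{S\}$, and let $\QQ$ be the power set of $\Omega\setminus S$. Then $\PP,\QQ$ cover and $\PP',\QQ$ do not. The formulas $\xi_\PP$ and $\xi_{\PP'}$ differ only in models whose set of contexts is $S$. By Lemma~\ref{lem:query}, some occurrence of $p$ is evaluated in such a model. In an oblivious clause the models $M_i$ are the same for all substitutions, so $p$ occurs at least $2^N-1$ times. The same holds for $q$.

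\smallskip
\textit{(ii)} Let $r=\lfloor(N+1)/2\rfloor$, and put
\[ \PP=\{S\mid |S|\le r-1\},\qquad \QQ=\{S\mid |S|\le N-r\}. \]
These do not cover. Adding any one set of size $r$ to $\PP$, or any one set of size $N-r+1$ to $\QQ$, gives down-sets that do. In the single evaluation of $C(\xi_\PP,\xi_\QQ)$, therefore, $p$ is evaluated on every set of size $r$ and $q$ on every set of size $N-r+1$. The weight is at least $\binom Nr+\binom N{r-1}=w(N+1)$.

\smallskip
\textit{(iii)} Let $r=\lfloor N/2\rfloor$. For each family $\HH$ of $r$-element subsets of $\Omega$, put
\begin{align*}
\PP_\HH&=\{S\mid|S|<r\}\cup\HH,\\
\QQ_\HH&=\{S\mid|S|<N-r\}\cup\{\Omega\setminus S\mid|S|=r,\ S\notin\HH\}.
\end{align*}
Then $\PP_\HH,\QQ_{\HH'}$ cover iff $\HH\not\subseteq\HH'$. Apply a generalised clause of weight $k$ to $\phi_{\PP_\HH}$ and $\phi_{\QQ_\HH}$, and record the list of answers. Suppose that $\HH$ and $\HH'$ give the same list. Then they give the same models $M_i$. Each substituted formula depends on only one of the two arguments, so the mixed pair $\phi_{\PP_\HH},\phi_{\QQ_{\HH'}}$ also has these answers in these models. It therefore gives the same extension, which is not $\Omega$. Hence $\HH\subseteq\HH'$, and by symmetry $\HH=\HH'$. There are $2^{w(N)}$ families and at most $2^{Nk}$ lists, so $k\ge w(N)/N$.
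\end{proof}

For the upper bound in \textit{(i)}, let $S$ range over the subsets of $\Omega$ in \eqref{eq:old}. The disjunct for $S$ says that $T\cap S$ satisfies $\phi$ and $T\setminus S$ satisfies $\psi$. Deleting the vacuous conjuncts $[\theta_\emptyset!]p$ and $[\neg\theta_\Omega!]q$ leaves weight $2^{N+1}-2$.

To do better, we must search for a split instead of listing all splits. The difficulty is that a formula cannot store the result of a test and use it twice. We get around this by keeping the entire state of the search in the extension of one subformula, which occurs once.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:split}(ii)]
Partition $\Omega$ into $\Omega_1$ and $\Omega_2$, of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=\lceil N/2\rceil$. The subsets of an $n$-element set can be partitioned into $w(n)$ chains \cite{BTK}. Fix such partitions for $\Omega_1$ and $\Omega_2$, and take one chain from each:
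\[ A_1\subset\dots\subset A_a\subseteq\Omega_1,\qquad B_1\subset\dots\subset B_b\subseteq\Omega_2. \]
Given a model $(\F,T)$, put
\begin{equation}\label{eq:grid}
S(i,j)=T\cap\big(A_i\cup(\Omega_2\setminus B_j)\big),\quad\text{so that}\quad
T\setminus S(i,j)=T\cap\big(B_j\cup(\Omega_1\setminus A_i)\big).
\end{equation}
The set $S(i,j)$ grows with $i$ and shrinks with $j$. Call the position $(i,j)$ \emph{good} if $S(i,j)$ satisfies $\phi$ and $T\setminus S(i,j)$ satisfies $\psi$. Every subset of $T$ is some $S(i,j)$ for some pair of chains. So $T$ satisfies $\phi\otimes\psi$ iff some pair of chains has a good position.

\smallskip
\emph{One step along a chain.} Define
\[ d_A=\theta_{\Omega_2\cup A_1}\vee\bigvee_{h=1}^a\big(\theta_{A_h}\wedge\hK\theta_{\Omega_1\setminus A_h}\big). \]
Let $i'$ be the least index with $T\cap A_i\subseteq A_{i'}$. Then $i'\le i$ and $S(i',j)=S(i,j)$. In the model $(\F,S(i,j))$, the formula $\hK\theta_{\Omega_1\setminus A_h}$ holds exactly for $h<i'$. So if $i'>1$, the extension of $d_A$ in that model is $S(i'-1,j)$. Define $d_B$ in the same way, exchanging $A,a,\Omega_1$ with $B,b,\Omega_2$.

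\smallskip
\emph{The search.} Put
\[ \sigma_0=\theta_{A_a\cup(\Omega_2\setminus B_b)},\qquad
\sigma_t'=\ann{\sigma_t}(p\vee d_A),\qquad
\sigma_{t+1}=\neg\ann{\neg\sigma_t'}(q\vee d_B). \]
With $t=a+b-2$, let
\[ D_{A,B}=K\big[\,\neg\ann{\sigma_t}p\;!\,\big]q. \]
This formula has weight $2(a+b-1)$. From now on, read $p$ and $q$ as formulas that locally express $\phi$ and $\psi$.

The extension $R$ of $\ann{\sigma_t}p$ is that of $\sigma_t$ if the latter satisfies $\phi$, and is empty otherwise. In both cases $R$ satisfies $\phi$. The formula $D_{A,B}$ says that $T\setminus R$ satisfies $\psi$. Hence it implies that $T$ satisfies $\phi\otimes\psi$.

Conversely, suppose that $(i^*,j^*)$ is good. We claim that the extension of each $\sigma_s$ and $\sigma'_s$ is $S(i,j)$ for some $i\ge i^*$ and $j\ge j^*$. For $\sigma_0$ take $(a,b)$. Suppose that $\sigma_s$ has extension $S(i,j)$. If this set satisfies $\phi$, then $\sigma'_s$ has the same extension. If not, then $i'>i^*$, since otherwise $S(i,j)=S(i',j)\subseteq S(i^*,j^*)$ would satisfy $\phi$. In that case $\sigma'_s$ has extension $S(i'-1,j)$, with $i^*\le i'-1<i$. The step from $\sigma'_s$ to $\sigma_{s+1}$ is the same argument for the complement: the position stays if $T\setminus S(i,j)$ satisfies $\psi$, and otherwise $j$ decreases to a value at least $j^*$. This proves the claim.

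The passage from $\sigma_s$ to $\sigma_{s+1}$ thus keeps a good position fixed, and lowers $i+j$ at any other position. After $a+b-2$ passages, either a good position has been reached or $i=j=1$. In the latter case $(i,j)=(i^*,j^*)$, which is good. So $D_{A,B}$ holds.

\smallskip
The disjunction of all $D_{A,B}$ is therefore a clause. Its weight is
\[ \sum_{A,B}2(a+b-1)\le2\big(2^{N_1}w(N_2)+2^{N_2}w(N_1)\big)\sim\frac{8\cdot2^N}{\sqrt{\pi N}}\sim2\sqrt2\,w(N+1).\qedhere \]
\end{proof}

The upper bound in \textit{(iii)} uses the same grids, but lets one extension carry the data for about $\sqrt N$ of them. It is proved in Appendix~\ref{app:gen}.

\section{The cost of removing announcements}\label{sec:ann}

Suppose that the signature has binary exogenous variables $U_1,\dots,U_{n+1}$. The second claim of Example~\ref{ex}, for $m=n+1$, is
\[ \lambda_n=\ann{\alpha_1}\cdots\ann{\alpha_n}\,U_{n+1}{=}1,\qquad\text{where }\alpha_i=(U_i{=}1)\vee K(U_i{=}0). \]
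It has length $O(n)$, contains no intervention, and has $\kappa(\lambda_n)=n$.

Our lower bound survives a large extension of the target language. For each $\phi\in\Lcod$, add an operator $O_\phi$, where $O_\phi\chi$ has extension $T$ if $(\F,\ext{\chi}_{\F,T})\models\phi$, and $\emptyset$ otherwise. This is selective implication with an arbitrary epistemic antecedent. It includes knowledge, since $K\chi$ is $O_\bot\neg\chi$, and also conditional dependence and conditional knowledge of values \cite{WF}. Let $\Lkc^+$ be $\Lkc$ with these operators, and let $\kappa$ count each of them once, whatever the size of $\phi$.

\begin{Theorem}\label{thm:ann}
\begin{enumerate}
\item Every $\chi\in\Lfull$ with $\kappa(\chi)=n$ is equivalent to a formula of $\Lkc$ with at most $2^n-1$ occurrences of $K$.
\item Every announcement-free formula of $\Lfull$ equivalent to $\lambda_n$ has $\kappa\ge2^n-1$. So does every formula of $\Lkc^+$ equivalent to $\lambda_n$.
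\end{enumerate}
\end{Theorem}
\begin{proof}
\textit{(i)} We count the operators in the usual relativisation. For $\pi\in\Lkc$ and an assignment $e$, define $\chi^{\pi,e}\in\Lkc$ by
\begin{align*}
(Z{=}z)^{\pi,e}&=[e]Z{=}z, & (K\chi)^{\pi,e}&=K(\pi\to\chi^{\pi,e}),\\
(\neg\chi)^{\pi,e}&=\neg\chi^{\pi,e}, & ([\eta!]\chi)^{\pi,e}&=\eta^{\pi,e}\to\chi^{\pi\wedge\eta^{\pi,e},\,e},\\
(\chi\wedge\eta)^{\pi,e}&=\chi^{\pi,e}\wedge\eta^{\pi,e}, & ([e']\chi)^{\pi,e}&=\chi^{\pi,ee'},
\end{align*}
where $ee'$ is $e$ overwritten by $e'$. Let $S=\ext{\pi}_{\F,T}$. By induction on $\chi$, for every $u\in S$,
\[ u\in\ext{\chi^{\pi,e}}_{\F,T}\quad\text{iff}\quad u_e\in\ext{\chi}_{\F_e,S_e}. \]
In the announcement case, the hypothesis for $\eta$ shows that $S'=\ext{\pi\wedge\eta^{\pi,e}}_{\F,T}$ satisfies $S'_e=\ext{\eta}_{\F_e,S_e}$. The other cases are immediate. So $\chi$ is equivalent to $\chi^{\top,\emptyset}$.

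Put $c=\kappa(\pi)+1$. We show by induction that $\kappa(\chi^{\pi,e})\le(2^{\kappa(\chi)}-1)c$, which gives the result for $\pi=\top$. Write $x=\kappa(\chi)$ and $y=\kappa(\eta)$. Atoms, negations and interventions add nothing. For $\chi\wedge\eta$, use $(2^x-1)+(2^y-1)\le2^{x+y}-1$. For $K\chi$, the count is at most $c+(2^x-1)c\le(2^{x+1}-1)c$. For $[\eta!]\chi$, we have $\kappa(\pi\wedge\eta^{\pi,e})+1\le2^yc$, so the count is at most
\[ (2^y-1)c+(2^x-1)2^yc=(2^{x+y}-1)c. \]

\textit{(ii)} If $\chi$ has no announcements, then $\kappa(\chi^{\top,\emptyset})=\kappa(\chi)$. It is therefore enough to treat $\Lkc^+$. We write $K$ as $O_\bot\neg$.

Fix $\F$ and an increasing sequence $T_0\subseteq T_1\subseteq\dots\subseteq T_\ell$. Define sets $E_j(\chi)\subseteq\Omega$ as follows. For an atom, $E_j$ is its extension in $(\F,\Omega)$. Negation is complement in $\Omega$, and conjunction is intersection. The set $E_j(O_\phi\chi)$ is $\Omega$ if $E_j(\chi)\cap T_j$ satisfies $\phi$, and $\emptyset$ otherwise. Then $\ext{\chi}_{\F,T_j}=E_j(\chi)\cap T_j$.

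Say that $\chi$ \emph{rises} at $j$ if $E_j(\chi)\not\subseteq E_{j-1}(\chi)$, and \emph{falls} at $j$ if $E_{j-1}(\chi)\not\subseteq E_j(\chi)$. We claim that
\begin{equation}\label{eq:rise}
\text{$\chi$ rises at most $\kappa(\chi)$ times and falls at most $\kappa(\chi)$ times.}
\end{equation}
Atoms do neither, and negation exchanges the two. A conjunction rises only when a conjunct rises, and falls only when a conjunct falls. Now suppose that $O_\phi\chi$ rises at $j$. Then $E_j(\chi)\cap T_j$ satisfies $\phi$ and $E_{j-1}(\chi)\cap T_{j-1}$ does not. By downward closure, the second set is not contained in the first. Since $T_{j-1}\subseteq T_j$, the formula $\chi$ falls at $j$. So $O_\phi\chi$ rises at most $\kappa(\chi)$ times. It takes only the values $\Omega$ and $\emptyset$, so its rises and falls alternate, and it falls at most $\kappa(\chi)+1$ times. This proves \eqref{eq:rise}.

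Fix the values of all other exogenous variables, and read $U_1\dots U_{n+1}$ as a binary number with $U_1$ most significant. Announcing $\alpha_i$ keeps the contexts with $U_i=1$ if there are any, and all contexts otherwise. After the $n$ announcements, the survivors are the contexts that share their first $n$ bits with $\max T$. Hence $\hK\lambda_n$ holds iff $\max T$ is odd.

Let $\chi$ be equivalent to $\lambda_n$, and take $T_j=\{0,\dots,j\}$ for $0\le j<2^{n+1}$. Then $\hK\chi$ rises at each of the $2^n$ odd values of $j$. By \eqref{eq:rise}, $\kappa(\chi)+1\ge2^n$.
\end{proof}

The lower bound uses no causal structure, and so applies to ordinary public announcement logic.

\begin{Cor}\label{cor}
Consider public announcement logic over S5 models, with any positive number of agents and infinitely many propositional letters. The worst-case number of knowledge operators needed to remove the announcements from a formula with $n$ knowledge operators is exactly $2^n-1$. It is attained by a single-agent formula of length $O(n)$ in $n+1$ letters.
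\end{Cor}
\begin{proof}
The relativisation in \textit{(i)}, without $e$, is correct for any number of agents and has the same count. For the lower bound, read $U_i{=}1$ as a letter and $U_i{=}0$ as its negation. Use the sets $T_j$ as models in which every agent has the universal relation and all other letters are false.
\end{proof}

The proof of Theorem~\ref{thm:ann} uses a property that changes its truth value many times as $T$ grows. A causal team formula changes at most once. One might therefore hope that announcements bring no large saving in translating $\Lcod$. They do.

\begin{Theorem}\label{thm:team}
Let the exogenous variables be $L,U_1,\dots,U_n$, all binary, and let
\[ \gamma_n=\bigwedge_{i=1}^n\Big(\big((L{=}1\wedge U_i{=}1)\otimes(L{=}0\wedge U_i{=}0)\big)\supset\dep{U_1,\dots,U_{i-1}}{U_i}\Big). \]
Then $\gamma_n$ is locally expressed by a formula of $\Lfull$ of length $O(n)$. Every announcement-free formula of $\Lfull$ that expresses $\gamma_n$ has $\Omega(2^{n/3})$ occurrences of $K$.
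\end{Theorem}
\begin{proof}
See Appendix~\ref{app:team}.
\end{proof}

\section{Discussion}\label{sec:disc}

We first compare Section~\ref{sec:ann} with earlier results on announcements. Lutz \cite{Lutz} proved exponential succinctness over arbitrary Kripke models, and \cite{DFHI} obtained it there with one modality and one letter. For S5, the proof in \cite{FHIK} uses formula-size games and more than three agents. A single S5 agent behaves differently from the general case: extra Boolean connectives save only a polynomial amount, although they can save an exponential amount in the logics K and T \cite{BKS}. We know of no earlier unconditional separation for announcements with one S5 agent, and of no exact worst-case bound for any number of agents. The growing number of letters in Corollary~\ref{cor} is unavoidable for one agent, since finitely many letters then give only finitely many inequivalent formulas.

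The ingredients come from Boolean complexity. Counting changes along a chain is Markov's method for counting negations \cite{Markov}, adapted to formulas by Morizumi \cite{Morizumi}. Finding the parity of a maximum by successive tests is Krentel's example of adaptive oracle use \cite{Krentel}. Gottlob's analysis of Carnap's modal logic by trees of oracle queries \cite{Gottlob} is a complexity-theoretic counterpart of \eqref{eq:rise}.

Section~\ref{sec:split} is a quantitative form of uniform definability, which asks whether a connective is given by one fixed formula with placeholders. That question has been studied within team logics \cite{Yang,CB,WWW}. In the present setting a fixed formula exists for each signature, and we find how many placeholders it needs. The size bounds in \cite{HLSV,LV} are singly exponential and concern individual atoms of dependency, with other target languages.

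Here too we use known combinatorial ideas. The lower bound in Theorem~\ref{thm:split}\textit{(ii)} is the two-level argument familiar from learning monotone functions, a problem that Hansel solved with chain decompositions \cite{Hansel}. The walk through a grid is saddleback search (see \cite{Bird}). The lower bound in \textit{(iii)} is a fooling-set argument \cite{KN}, and its upper bound borrows from coding for memories with defective cells \cite{KT}. The additional task is to run these searches inside a formula, where no intermediate result can be shared.

\smallskip

Theorem~\ref{thm:split} does not cover translations that inspect $\phi\otimes\psi$ as a whole. For these our lower bound is only conditional, and there is a reason for this. Let $\mathcal S_N$ be the signature with one exogenous variable with $N$ values, endogenous variables $X_1,X_2,X_3$ with $N$ values each, and binary endogenous variables $Y_1,Y_2,Y_3$. Put
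\[ \delta=\dep{X_1}{Y_1}\otimes\dep{X_2}{Y_2}\otimes\dep{X_3}{Y_3}. \]

\begin{Prop}\label{prop}
\begin{enumerate}
\item Over $\mathcal S_N$, the formula $\delta$ is expressed by a formula of $\Lfull$ of length $2^{O(N)}$. If length $2^{o(N)}$ suffices, then satisfiability of 3-CNFs with $m$ conjuncts has circuits of size $2^{o(m)}$.
\item If every language in NP has polynomial-size Boolean formulas, then over any signature each $\phi\in\Lcod$ is expressed by a formula of $\Lkc$ of length polynomial in the length of $\phi$, the number of variables and the number of valuations.
\end{enumerate}
\end{Prop}

The proof is in Appendix~\ref{app:prop}. Part \textit{(i)} follows Kontinen's NP-hardness result for disjunctions of three dependence atoms \cite{Kontinen}. By sparsification \cite{IPZ}, such circuits would refute the non-uniform exponential time hypothesis. By part \textit{(ii)}, an unconditional bound for all translations that is superpolynomial in those three parameters would give a superpolynomial formula lower bound for NP.

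\section{Conclusions}

Neither translation in \cite{BSSVX} can be made small. A compositional treatment of the team disjunction can save a factor of order $N^{3/2}$ over listing all sets of contexts, and no more. Removing announcements turns $n$ knowledge operators into exactly $2^n-1$ in the worst case, already for one agent. Announcements are thus more than a convenient notation in this language: they reduce the weight of the clause for $\otimes$, and they shorten the translations of some causal team formulas exponentially.

We have not determined the leading constants in Theorem~\ref{thm:split}\textit{(ii)} and \textit{(iii)}, or the best exponent in Theorem~\ref{thm:team}. It would also be natural to ask for the least weight of a clause that splits a team into three or more parts at once.

\appendix
\section{Appendix}

\subsection{Proof of the upper bound in Theorem~\ref{thm:split}(iii)}\label{app:gen}

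We may assume that $N$ exceeds a suitable constant, since the clause of \textit{(i)} handles smaller $N$. Put $m=\lfloor N/10\rfloor$ and $r=\lceil\sqrt N\rceil$. Call $T$ \emph{large} if $|T|\ge0.9N$. By Lemma~\ref{lem:def}\textit{(i)}, we may define formulas by giving their extensions in all models.

\smallskip
\emph{Writing a message in a subset of $T$.} There are vectors $v_u\in\mathbb F_2^{2m}$, for $u\in\Omega$, such that $\{v_u\mid u\in T\}$ spans $\mathbb F_2^{2m}$ for every large $T$. To see this, choose them independently and uniformly. A fixed non-zero linear functional vanishes on all vectors of a fixed large $T$ with probability at most $2^{-0.9N}$. There are fewer than $2^{0.2N}$ functionals. There are at most $2^{H(0.1)N}\le2^{0.47N}$ large sets, where $H$ is the binary entropy. So the choice fails with probability less than $1$.

Put $h(S)=\sum_{u\in S}v_u$. For large $T$, every vector is $h(S)$ for some $S\subseteq T$. Also $h(S\mathbin\triangle S')=h(S)+h(S')$, and $h(S)$ can be computed without knowing $T$.

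\smallskip
\emph{The messages.} Take the chain partitions of Section~\ref{sec:split}, and cut each chain into consecutive pieces of $r$ members, with one possibly shorter piece. For $\Omega_i$ this leaves at most $w(N_i)+2^{N_i}/r=O(2^{N_i}/\sqrt N)$ chains. So there are $O(2^N/N)$ pairs of chains. For each pair, with $S(i,j)$ as in \eqref{eq:grid}, put
\[ I=\{(i,j)\mid(\F,S(i,j))\models\phi\},\qquad J=\{(i,j)\mid(\F,T\setminus S(i,j))\models\psi\}. \]
Then $(\F,T)\models\phi\otimes\psi$ iff $I\cap J\ne\emptyset$ for some pair.

The set $I$ is closed under lowering $i$ and raising $j$, and $J$ under raising $i$ and lowering $j$. Each is therefore determined by a monotone lattice path in a grid with sides at most $r$. Fix, independently of the model, a code of $2r$ bits for these paths.

Group the pairs into batches of at most $\lfloor(m-1)/2r\rfloor=\Theta(\sqrt N)$ pairs, using $O(2^N/N^{3/2})$ batches. For a batch $\beta$, let $x_\beta\in\mathbb F_2^m$ consist of a bit $1$, followed by the codes of its sets $I$, followed by zeros. Let $y_\beta$ be defined likewise from its sets $J$. Note that $x_\beta$ depends only on $\phi,\F,T$, and $y_\beta$ only on $\psi,\F,T$.

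\smallskip
\emph{Large models.} If $T$ is large, let $s_\beta(\phi)$ have as extension a set $S\subseteq T$ with $h(S)=(x_\beta,0)$, and let $t_\beta(\psi)$ have as extension a set $S'\subseteq T$ with $h(S')=(0,y_\beta)$. Otherwise let both extensions be empty. Let $g_\beta$ have extension $R$ in $(\F,R)$ if $h(R)$ codes sets $I,J$ that meet for some pair in $\beta$, and $\emptyset$ otherwise. This formula does not depend on $\phi$ or $\psi$. Put
\[ D_\beta=\hK\,\ann{\neg(p_\beta\leftrightarrow q_\beta)}\,g_\beta. \]
It has weight $4$ once $\leftrightarrow$ is expanded. Substitute $s_\beta(\phi)$ and $t_\beta(\psi)$. If $T$ is large, the announced set is $S\mathbin\triangle S'$. Its image under $h$ is $(x_\beta,y_\beta)\ne0$, so it is non-empty. Hence $D_\beta$ holds iff some pair in $\beta$ has $I\cap J\ne\emptyset$. If $T$ is not large, the announced set is empty and $D_\beta$ is false.

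\smallskip
\emph{The other models.} For each $T$ that is not large, fix a list $S^T_1,S^T_2,\dots$ of its subsets. For $k\le2^{0.9N}$, let $s'_k(\phi)$ have extension $T$ if $T$ is not large, $S^T_k$ exists, and $S^T_k$ satisfies $\phi$. Otherwise let its extension be empty. Define $t'_k(\psi)$ in the same way with $T\setminus S^T_k$ and $\psi$. Then
\[ \bigvee_\beta D_\beta\ \vee\bigvee_{k\le2^{0.9N}}(p'_k\wedge q'_k) \]
is a generalised clause. Its weight is $O(2^N/N^{3/2})+2^{0.9N+1}=O(2^N/N^{3/2})$. \qed

\subsection{Proof of Theorem~\ref{thm:team}}\label{app:team}

Write contexts as $(l,a)$, where $l$ is the value of $L$ and $a$ is the binary number $U_1\dots U_n$. A \emph{bad pair} consists of contexts $(1,a)$ and $(0,b)$ with $a>b$. The $i$-th conjunct of $\gamma_n$ fails iff $T$ contains a bad pair whose numbers first differ at bit $i$. So $\gamma_n$ says that $T$ has no bad pair.

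\smallskip
\emph{Upper bound.} Put $\eta_i=\hK(L{=}1\wedge U_i{=}1)$, $\omega_{n+1}=\top$, and
\[ \omega_i=\neg\big(\eta_i\wedge\hK(L{=}0\wedge U_i{=}0)\big)\ \wedge\ K\big[(U_i{=}1\leftrightarrow\eta_i)!\big]\omega_{i+1}. \]
The formula $\omega_1$ has length $O(n)$, and its extension is always $T$ or $\emptyset$. We show by downward induction that, if all contexts in $T$ agree on $U_1,\dots,U_{i-1}$, then $\omega_i$ holds iff $T$ has no bad pair. This is clear for $i=n+1$.

If the first conjunct of $\omega_i$ fails, there is a bad pair. Suppose it holds. Then the two members of any bad pair agree on $U_i$. If $\eta_i$ holds, there is no context with $L=0$ and $U_i=0$, so their common value is $1$. If $\eta_i$ fails, their common value is $0$. Hence every bad pair survives the announcement. The survivors agree on $U_i$, so the induction hypothesis applies. If there are no survivors, there was no bad pair and the second conjunct holds vacuously.

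\smallskip
\emph{Lower bound.} As in Theorem~\ref{thm:ann}, it is enough to treat $\Lkc$. Fix $\F$, and put
\[ T_{a,b}=\{(1,a')\mid a'\le a\}\cup\{(0,b')\mid b'\ge b\}. \]
Consider the sequence of models given by
\[ (a,b)=(0,0),\ (1,0),\ (1,1),\ (2,1),\ \dots,\ (2^n-1,2^n-1). \]
The set $T_{a,b}$ satisfies $\gamma_n$ iff $a\le b$. So the truth value of $\gamma_n$ changes at each of the $2^{n+1}-2$ steps.

For a formula $g=K\chi$ of $\Lkc$, let $c(g)$ be the number of changes of its truth value along the sequence. We claim that $c(g)\le4\kappa(g)^3$.

First let $\chi$ contain no $K$. The part of the team with $L=1$ grows along the sequence, so $\chi$ holds throughout that part on an initial segment. The part with $L=0$ shrinks, so $\chi$ holds throughout it on a final segment. Hence $g$ holds on an interval, and $c(g)\le2$.

Otherwise, let $g_1,\dots,g_r$ be the maximal occurrences in $\chi$ of subformulas beginning with $K$. Put $k_i=\kappa(g_i)$, and number them so that $k_1$ is largest. Let $s=\sum_{i\ge2}c(g_i)$. There are at most $s$ steps at which one of $g_2,\dots,g_r$ changes. They cut the sequence into at most $s+1$ stretches.

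On one stretch, replace $g_2,\dots,g_r$ in $\chi$ by their constant values, and replace $g_1$ by $\bot$ or by $\top$. This gives $K$-free formulas $\chi_0$ and $\chi_1$, and $g$ agrees with $K\chi_0$ or $K\chi_1$ according to the value of $g_1$. So a change of $g$ within the stretch requires a change of $g_1$, $K\chi_0$ or $K\chi_1$. The last two change at most twice each. By induction,
\[ c(g)\le s+c(g_1)+4(s+1)\le4\Big(1+k_1^3+5\sum_{i\ge2}k_i^3\Big). \]
Let $k=\sum_{i\ge2}k_i$. Each of $k_1^2k$, $k_1k^2$ and $k^3$ is at least $\sum_{i\ge2}k_i^3$, so $(k_1+k)^3\ge k_1^3+7\sum_{i\ge2}k_i^3$. Hence $c(g)\le4(1+k_1+k)^3=4\kappa(g)^3$, as claimed.

If $\chi$ expresses $\gamma_n$, then $c(K\chi)=2^{n+1}-2$. Therefore $4(\kappa(\chi)+1)^3\ge2^{n+1}-2$. \qed

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

\textit{(i)} The atom $\dep{X_i}{Y_i}$ is locally expressed by $\bigwedge_x\bigvee_yK(X_i{=}x\to Y_i{=}y)$, which has length $O(N)$. Two applications of the clause of Theorem~\ref{thm:split}\textit{(i)} then express $\delta$ in length $2^{O(N)}$.

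Now take a 3-CNF with $m$ conjuncts, each with exactly three literals, repetitions allowed. Make three copies $x^1,x^2,x^3$ of each variable $x$ that occurs, and use the $i$-th copy in the $i$-th literal of each conjunct. Add the constraints $\neg x^1\vee x^2$, $\neg x^2\vee x^3$ and $\neg x^3\vee x^1$. Take three new variables $z^1,z^2,z^3$. Replace each added constraint $D$ by $D\vee z^i$ and $D\vee\neg z^i$, where $i$ is the superscript missing from $D$.

The result is equisatisfiable with the original. Each conjunct has one literal with each superscript. There are at most $19m$ conjuncts, and at most $3m+1$ variables with any one superscript. Repeat conjuncts until there are exactly $N=19m$, and identify them with the contexts.

Let $\F$ make $X_i$ the name of the variable with superscript $i$ in the current conjunct, and $Y_i$ its sign. A set of conjuncts satisfies $\dep{X_i}{Y_i}$ iff its literals with superscript $i$ can be made true together. The three groups of variables are disjoint. So $(\F,\Omega)\models\delta$ iff the 3-CNF is satisfiable.

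The tables of $\F$ have size polynomial in $N$. Definition~\ref{def:sem} evaluates each occurrence of a subformula once, so a formula of length $s$ can be evaluated in time polynomial in $s$ and $N$. Building a formula that expresses $\delta$ into this algorithm gives circuits of size polynomial in $s$ and $N$. For $s=2^{o(N)}$ this is $2^{o(m)}$.

\smallskip
\textit{(ii)} Encode $(\F,T)$ by one bit for each statement $f_V(e)=v$ and one bit for each statement $u\in T$. Given the signature, $\phi$ and these bits, deciding $(\F,T)\models\phi$ is in NP: guess a split at each $\otimes$, and evaluate each occurrence of a subformula on the single team it receives. By assumption, this problem has Boolean formulas of polynomial size. Fix the inputs that describe the signature and $\phi$. Replace the remaining inputs by $[e]V{=}v$ and $\hK\theta_{\{u\}}$. The resulting formula of $\Lkc$ locally expresses $\phi$ and has the stated length. \qed

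\end{document}
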